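# Iterating the Sobolev-ball maximum likelihood estimator: a Donsker-type theorem, a deterministic flow and a critical radius

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\mathcal P$ consist of the probability densities on a bounded smooth domain in $\mathbb R^d$ that are bounded below by $\zeta>0$ and have Sobolev–Hilbert norm of order $t>d/2$ at most $D$. Starting from $p_0\in\mathcal P$, draw $n$ observations, fit the maximum likelihood estimator over $\mathcal P$, draw $n$ new observations from the fit, and repeat. If $p_0$ satisfies both constraints strictly, we show that the Donsker-type theorem over the Sobolev ball of order $t$ persists for $o(n^{(2t-d)/(2t+d)})$ generations, and we identify the drift that enters at this order. If $p_0$ has norm less than $D$, then on the scale of $n^{2t/(2t+d)}$ generations the iterates converge uniformly, in probability, to the solution of an explicit parabolic obstacle problem. Besides smoothing, this flow contains a term that moves mass from regions of low density to regions of high density. The term comes from the part of the Sobolev norm that the estimator spends on noise. We find a critical radius $D$ below which the uniform density is locally attracting for the flow and above which it is unstable.

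**Keywords** Nonparametric maximum likelihood estimator · Uniform central limit theorem · Iterated bootstrap · Model collapse · Parabolic variational inequality

**Mathematics Subject Classification** Primary: 60F17 · 62G07; Secondary: 35K86 · 62G20

## 1 Introduction

Consider the maximum likelihood estimator (MLE) over a model $\mathcal P$ of densities defined by a bound $D$ on a Sobolev norm and by a lower bound $\zeta>0$. Nickl [15] proved that it obeys a Donsker-type theorem when the true density satisfies both constraints strictly. The reason is that the measure induced by the MLE is within $o_{\mathbb P}(n^{-1/2})$ of the empirical measure in suitable weak norms. Kiefer and Wolfowitz [11] had found the same phenomenon for monotone densities; see also [7, 19]. Gach and Pötscher [6] then observed that this MLE always has Sobolev norm exactly $D$. So the estimator never satisfies the hypothesis of its own limit theorem.

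This suggests feeding the estimator its own output. Sample from the MLE, refit, and continue. For how many generations can the MLE be treated as the empirical measure, and what happens afterwards? Repeated resampling from the empirical measure is the Wright–Fisher chain. It is a martingale and needs of order $n$ generations to move (cf. [5]). We show that the iterated MLE moves much sooner, and that it moves deterministically.

Recursive fitting has recently been studied under the name of model collapse [17]. For discrete and Gaussian models, Suresh, Thangaraj and Khandavally [20] obtain rates of collapse on the time scale $n$. Jangjoo, Marsili and Roudi [9] derive a diffusion limit on that scale for exponential families. Barzilai and Shamir [1] treat parametric MLEs with accumulating data, and [10] treats recursively trained diffusion models. Mobahi, Farajtabar and Bartlett [14] iterate a Hilbert space regularization without fresh noise. Donsker theorems for a single round of resampling from a fitted model are given in [13]. We know of no earlier result on the iterates of the Sobolev-ball MLE.

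In Sect. 2, Theorem 1 extends the Donsker-type theorem to a growing number of generations and locates the point at which a drift appears. Theorem 2 gives the deterministic limit on every bounded interval of rescaled time. In Sect. 3 we show that the stability of the uniform density under the limiting flow changes at an explicit value of $D$. Section 4 contains the proofs.

### 1.1 Notation and definitions

Throughout, $\Omega\subset\mathbb R^d$ is a bounded $C^\infty$-domain of volume one, $t>d/2$, and $\theta=d/(2t)\in(0,1)$. Integrals without a specified measure are Lebesgue integrals over $\Omega$. Let $H\subset C(\bar\Omega)$ be the Sobolev space of order $t$, with inner product $\langle\cdot,\cdot\rangle$ and norm

$$\|g\|^2=\sum_{|\alpha|\le\lfloor t\rfloor}\|\partial^\alpha g\|_2^2+\sum_{|\alpha|=\lfloor t\rfloor}\iint\frac{|\partial^\alpha g(x)-\partial^\alpha g(y)|^2}{|x-y|^{d+2(t-\lfloor t\rfloor)}}\,dx\,dy. \tag{1}$$

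The second sum is omitted for integer $t$. For $d=1$ this is the norm used in [6]. Note that $\langle 1,g\rangle=\int g$.

Let $\mathcal U$ be the unit ball of $H$. The dual space $H'$, with norm $\|\cdot\|'$, is a closed subspace of $\ell^\infty(\mathcal U)$. Functions and measures act on $H$ by integration. Define $A:H\to H'$ by $(Ap)(g)=\langle p,g\rangle$.

On $\mathbb R^d$, the terms of order $t$ in (1) equal $\int\chi|Fg|^2$, where $F$ is the Fourier–Plancherel transform and $\chi$ is homogeneous of degree $2t$ and positive away from zero. Put $\kappa=(2\pi)^{-d}\operatorname{vol}\{\chi\le1\}$ and

$$N(da)=\kappa\theta a^{\theta-1}da\ \text{ on }(0,\infty),\qquad c_*=\int\frac{N(da)}{2+a}=\frac{2^{\theta-1}\kappa\pi\theta}{\sin\pi\theta}. \tag{2}$$

Finally, set $\varepsilon=\varepsilon_n=n^{-2t/(2t+d)}$, so that $n\varepsilon^{1+\theta}=1$.

## 2 Limit theorems for the iterated MLE

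For constants $0<\zeta<1<D$ let

$$\mathcal K=\Big\{p\in H:\ p\ge\zeta,\ \int p=1\Big\},\qquad \mathcal P=\{p\in\mathcal K:\|p\|\le D\}. \tag{3}$$

Fix $p_0\in\mathcal P$, with law $\mathbb P$. Given $p_{k-1}$, draw $n$ independent observations from it and let $\mathbb Q_k$ be their empirical measure. Let $p_k$ maximize $\mathbb Q_k\log p$ over $\mathcal P$; the maximizer is unique by Lemma 3. Write $\hat{\mathbb P}_k$ for the law with density $p_k$ and put $\xi_k=\mathbb Q_k-\hat{\mathbb P}_{k-1}$. The dependence on $n$ is suppressed.

**Condition 1**
1. *The initial density satisfies $\|p_0\|<D$.*
2. *It also satisfies $\min_{\bar\Omega}p_0>\zeta$.*

For $p\in\mathcal P$ define

$$\Delta(p)=D^2-\|p\|^2,\qquad J(p)=\int p^{-\theta},\qquad \ell(p)=\Big(\frac{c_*J(p)}{\Delta(p)}\Big)^{1/(1+\theta)}, \tag{4}$$

with $\ell(p)=\infty$ if $\Delta(p)=0$. Note that $1\le J\le\zeta^{-\theta}$. If $\Delta(p)>0$, define $V(p)\in H'$ by

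$$V(p)f=\ell(p)\Big[D^2\int fp-\langle p,fp\rangle-\frac{\Delta(p)}{J(p)}\int fp^{-\theta}\Big]. \tag{5}$$

Let $\mathbb G$ be the centered Gaussian process on $\mathcal U$ with covariance $\mathbb Pfg-\mathbb Pf\,\mathbb Pg$.

**Theorem 1** *Assume Condition 1, and let $K=K_n\ge1$ be integers with $K\varepsilon\to0$. Then, in $\ell^\infty(\mathcal U)$, we have $\hat{\mathbb P}_K-\mathbb P=\sum_{k\le K}\xi_k+O_{\mathbb P}(K\varepsilon)$. If also $K\to\infty$, then*

$$\hat{\mathbb P}_K-\mathbb P=\sum_{k\le K}\xi_k+K\varepsilon V(p_0)+o_{\mathbb P}(K\varepsilon). \tag{6}$$

*Suppose that $K/n^{(2t-d)/(2t+d)}\to c\in[0,\infty]$. If $c<\infty$, then*

$$\sqrt{n/K}\,(\hat{\mathbb P}_K-\mathbb P)\rightsquigarrow_{\ell^\infty(\mathcal U)}\mathbb G+\sqrt c\,V(p_0).$$

*If $c=\infty$, then $(\hat{\mathbb P}_K-\mathbb P)/(K\varepsilon)\to V(p_0)$ in probability in $\ell^\infty(\mathcal U)$.*

For $K=d=1$, the convergence in law is that of Theorem 1 in [15], for the norm (1). The threshold is sharp unless $V(p_0)=0$. That equation holds for the uniform density, but it forces $Ap_0\in L^2$ and so holds only exceptionally.

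We next consider $K$ of order $1/\varepsilon$. A *solution of the flow* is a map $q\in C([0,\infty);H)$ with $q(0)=p_0$, $q(\tau)\in\mathcal K$, $\|q(\tau)\|<D$ and $\partial_\tau q\in L^2_{\rm loc}([0,\infty);L^2(\Omega))$, such that for almost every $\tau$ and all $g\in\mathcal K$,

$$\frac1{\ell(q)}\int\frac{\partial_\tau q}{q}(g-q)+\langle q,g-q\rangle+\frac{\Delta(q)}{J(q)}\int q^{-1-\theta}(g-q)\ge0. \tag{7}$$

As long as $\min q>\zeta$, this says that $\partial_\tau q=V(q)$, that is,

$$\partial_\tau q=\ell(q)\Big[\,q\big(\|q\|^2-Aq\big)+\Delta(q)\Big(q-\frac{q^{-\theta}}{J(q)}\Big)\Big]. \tag{8}$$

**Theorem 2** *Assume Condition 1.1. The flow has a unique solution $q$, and for every $T<\infty$,*

$$\sup_{0\le\tau\le T}\big\|p_{\lfloor\tau/\varepsilon\rfloor}-q(\tau)\big\|_\infty\to0\quad\text{in probability.}$$

*The functional $\Phi=\Delta J^{2/\theta}$ is nondecreasing along the flow. More precisely,*

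$$\frac{d}{d\tau}\Phi(q)=\frac{2J(q)^{2/\theta}}{\ell(q)}\int\frac{(\partial_\tau q)^2}{q}\quad\text{for almost every }\tau. \tag{9}$$

### 2.1 Discussion

After $K$ rounds of resampling from the empirical measure, the mean of a bounded function $f$ has moved by at most $\|f\|_\infty\sqrt{K/n}$ in root mean square. This tends to zero for $K=T/\varepsilon$. The motion in Theorem 2 is therefore the accumulation of the difference between the MLE and the empirical measure, which is negligible in any single generation.

The first term in (8) is the Fisher–Rao gradient flow of $\|q\|^2/2$. It is the smoothing one would expect. To understand the second term, recall that $\|p_k\|=D$ for all $k\ge1$, whereas $\|q(\tau)\|<D$. The missing energy $\Delta(q)$ sits in random oscillations of wavelength $n^{-1/(2t+d)}$. Each generation creates such oscillations and the norm constraint damps them.

The proof shows that the two effects settle into a local equilibrium. In it, the Lagrange multiplier of the norm constraint is close to $\varepsilon\ell(q)$, and the oscillations remove mass at a rate proportional to $q^{-\theta}$. Low-density regions lose the most. Thus noise of vanishing amplitude leaves a term of order one in the limit, as it can in singular stochastic partial differential equations [8].

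## 3 Some implications of Theorem 2

### 3.1 A critical radius

The uniform density $1$ is a stationary solution for every $D$. Put

$$a_*=\min\Big\{\frac{\|u\|^2}{\|u\|_2^2}:\ 0\ne u\in H,\ \int u=0\Big\},\qquad D_*^2=1+\frac{2t}{2t+d}\,a_*.$$

**Theorem 3** *Let $q$ be the solution of the flow, with $\|p_0\|<D$.*

1. *If $D<D_*$ and $\|p_0-1\|_2$ is sufficiently small, then $\|q(\tau)-1\|_\infty\to0$ exponentially fast.*
2. *If $D>D_*$, there is a $c>0$ such that every neighbourhood of $1$ in $(\mathcal P,\|\cdot\|)$ contains a nonempty open set of initial densities for which $\liminf_{\tau\to\infty}\|q(\tau)-1\|_2\ge c$.*
3. *Fix $\zeta$ and a nonconstant $p_0\in\mathcal K$. For all sufficiently large $D$, the solution reaches the lower bound in finite time: $\min q(\tau)=\zeta$ for some $\tau<\infty$.*

The radius $D$ has no effect on the limit law in the Donsker-type theorem for one generation. Under iteration, it decides whether small departures from uniformity are erased or can be amplified.

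### 3.2 An example

Let $d=t=1$ and $\Omega=(0,1)$. Then $\kappa=1/\pi$ and $c_*=2^{-3/2}$. The drift enters after $n^{1/3}$ generations, and the flow runs on the scale of $n^{2/3}$ generations. While $\min q>\zeta$, the flow is

$$\partial_\tau q=\frac12\Big(\frac{J}{\Delta}\Big)^{2/3}\Big[qq''+(D^2-q)q-\frac{\Delta}{J\sqrt q}\Big],\qquad q'(0)=q'(1)=0,$$

where $J=\int q^{-1/2}$ and $\Delta=D^2-\int(q^2+q'^2)$. The critical radius is given by $D_*^2=1+\frac23(1+\pi^2)$.

### 3.3 Remarks

1. (*Order of limits*) Theorem 3 concerns the flow. It describes the iterated MLE when first $n\to\infty$ and then $\tau\to\infty$. We make no claim about the chain at fixed $n$, and we do not identify the limit of $q(\tau)$ in Parts 2 and 3.
2. (*Choice of norm*) The quantities $A$, $c_*$ and $D_*$ depend on the norm, not only on the space $H$. All results are for the norm (1), which is equivalent to the one in [15].
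3. (*Mode of convergence*) By interpolation, Theorem 2 also holds in every Sobolev norm of order less than $t$. It fails at order $t$.

## 4 Proofs and preliminary results

Constants $c,C$ never depend on $n$ or on the generation. We realize the chains for all $n$ on one probability space. For the $n$-th chain, $\mathcal F_k$ is the $\sigma$-field generated by the first $k$ samples. The following facts are standard; see [16].

**Proposition 1**
1. *The imbedding $H\subset C(\bar\Omega)$ is compact, and $\|g\|_\infty\le C\|g\|_2^{1-\theta}\|g\|^\theta$.*
2. *We have $\|fg\|\le C(\|f\|_\infty\|g\|+\|f\|\|g\|_\infty)$.*
3. *If $\phi$ is smooth on $(0,\infty)$, $p\in\mathcal K$ and $p\le M$, then $\|\phi(p)\|\le C\|p\|$, where $C$ depends on $\phi$, $\zeta$ and $M$.*

Hence $\mathcal P$ is compact in the sup-norm. On $\mathcal P$, uniform convergence, $L^2$-convergence and weak convergence in $H$ coincide. Also ${\rm KL}(p,q):=\int p\log(p/q)\ge c\|p-q\|_2^2$ on $\mathcal P$.

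For $0<r\le1$ let $|g|_r^2=\|g\|_2^2+r\|g\|^2$, with dual norm $|\cdot|_r'$. Put $\beta=\varepsilon^{(1-\theta)/2}$, which tends to zero. Proposition 1 gives

$$\|g\|_\infty\le Cr^{-\theta/2}|g|_r,\qquad |fg|_\varepsilon\le C(\|f\|_\infty+\beta\|f\|)\,|g|_\varepsilon. \tag{10}$$

### 4.1 Spectral asymptotics and concentration

For $w\in\mathcal P$, equip $H$ with the inner product $[f,g]=\int fg/w+\varepsilon\langle f,g\rangle$. Its norm is equivalent to $|\cdot|_\varepsilon$, uniformly in $w$ and $n$. There are an orthonormal basis $e_i\in H$ of $L^2(dx/w)$ and numbers $a_i>0$ with $\varepsilon\langle e_i,g\rangle=a_i\int e_ig/w$ for all $g\in H$.

Let $B$ be the operator with $Be_i=a_ie_i$. For a function or measure $\xi$, set $\phi(B)\xi=\sum_i\phi(a_i)\xi(e_i/w)e_i$. Write $s_l(a)=(1+la)^{-1}$ and $R=s_1(B)$. Then $u=s_l(B)\xi$ is the solution of

$$\int ug/w+l\varepsilon\langle u,g\rangle=\xi(g/w)\qquad(g\in H).$$

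Let $\mathcal C$ be the space of functions $\phi$ for which $\tilde\phi(a)=(1+a)\phi(a)$ belongs to $C[0,\infty]$.

**Lemma 1** *We have $\varepsilon^\theta\operatorname{tr}R\le C$. If $w=w_n\to q$ uniformly, $f\in C(\bar\Omega)$ and $\phi\in\mathcal C$, then*

$$\varepsilon^\theta\sum_i\phi(a_i)\int\frac{fe_i^2}{w}\to\int fq^{-\theta}\int\phi\,dN. \tag{11}$$

*Proof* For $l>0$ and $x\in\Omega$,

$$\sum_is_l(a_i)e_i(x)^2=\sup_{g\in H}\frac{g(x)^2}{\int g^2/w+l\varepsilon\|g\|^2}.$$

By (10) this is at most $C_l\varepsilon^{-\theta}$, which gives the first claim.

Substitute $G(y)=g(x+hy)$ with $h^{2t}=\varepsilon$, so that $h^d=\varepsilon^\theta$. After division by $h^d$, the terms of $l\varepsilon\|g\|^2$ of order less than $t$ carry positive powers of $h$. It follows that $\varepsilon^\theta$ times the supremum converges to

$$\sup_{G}\frac{G(0)^2}{q(x)^{-1}\int_{\mathbb R^d}G^2+l\int\chi|FG|^2}=\frac1{(2\pi)^d}\int\frac{d\omega}{q(x)^{-1}+l\chi(\omega)}=q(x)^{1-\theta}\int s_l\,dN.$$

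Indeed, test functions $G\in C_c^\infty$ give the lower bound. For the upper bound, normalize maximizers by $G(0)=1$. They are bounded in the Sobolev space of every ball, so a subsequence converges weakly there and locally uniformly. Lower semicontinuity of the denominator gives the bound.

Dominated convergence now gives (11) for $\phi=s_l$. The functions $\tilde s_l$ span a dense subspace of $C[0,\infty]$, since their derivatives in $l$ at $l=1$ are multiples of the powers of $a/(1+a)$. The first claim extends (11) to all of $\mathcal C$. □

We use Talagrand's inequality in the form given in [2, 12]. Let $Y_i$ be i.i.d. centered vectors in a separable Hilbert space, of norm at most $b$. Let $Z$ be the norm of their sum and $\sigma^2$ the operator norm of the covariance of the sum. Then

$$\Pr(|Z-EZ|\ge x)\le2\exp\big(-cx^2/(\sigma^2+bEZ+bx)\big). \tag{12}$$

**Lemma 2** *Let $w\in\mathcal P$ and an operator $T$ on $(H,[\cdot,\cdot])$ be $\mathcal F_{k-1}$-measurable, with the norm of $T$ bounded by a constant. Put $z_k=\varepsilon^{-1/2}R\xi_k$. Its conditional covariance $\Sigma$ is given by*

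$$[\Sigma g,g]=\varepsilon^\theta\operatorname{Var}_{p_{k-1}}(g/w),$$

*and $\operatorname{tr}\Sigma\le C$. For every $\eta>0$ and all large $n$,*

$$\Pr\big(|[Tz_k,z_k]-\operatorname{tr}(T\Sigma)|>\eta\mid\mathcal F_{k-1}\big)\le4\exp(-c_\eta\varepsilon^{-\theta}).$$

*Proof* The formula for $\Sigma$ follows from $[z_k,g]=\varepsilon^{-1/2}\xi_k(g/w)$ and $(n\varepsilon)^{-1}=\varepsilon^\theta$. By (10), $z_k$ is a sum of $n$ conditionally i.i.d. centered vectors of norm at most $Cn^{-1}\varepsilon^{-(1+\theta)/2}=Cn^{-1/2}$. Thus $\operatorname{tr}\Sigma\le C$.

The symmetric part of $T$ is a difference of two bounded positive operators, so we may assume $T\ge0$. Apply (12) to $Z=[Tz_k,z_k]^{1/2}$. Here $EZ\le C$, $\sigma^2\le C\varepsilon^\theta$ and $b\le Cn^{-1/2}\le C\varepsilon^\theta$. In particular $\operatorname{Var}Z\le C\varepsilon^\theta$, and the claim follows. □

Taking $w=1$ and $T$ the identity, we obtain a constant $C_0$ such that

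$$E_n=\{|\xi_k|'_\varepsilon\le C_0\sqrt\varepsilon\ \text{ for all }k\le n\}\quad\text{satisfies}\quad\Pr(E_n^c)\le4n\exp(-c\varepsilon^{-\theta}).$$

### 4.2 The likelihood equation

Put $y_k=p_k-p_{k-1}$.

**Lemma 3** *For $k\ge1$ the maximizer $p_k$ is unique, and $\|p_k\|=D$. There are $\lambda_k>0$ and a nonnegative measure $\mu_k$ carried by $\{p_k=\zeta\}$ such that, with $\nu_k(g)=\mu_k(g)-\zeta\mu_k(1)\int g$,*

$$\int\frac{y_kg}{p_k}=\xi_k(g/p_k)+\lambda_k\Big(D^2\int g-\langle p_k,g\rangle\Big)+\nu_k(g)\qquad(g\in H). \tag{13}$$

*Consequently,*

$$\int g\log\frac{p_k}{p_{k-1}}=\xi_k(g/p_{k-1})+\lambda_k\Big(D^2\int g-\langle p_k,g\rangle\Big)+\nu_k(g)-\varepsilon I_k(g), \tag{14}$$

*where*

$$\varepsilon I_k(g)=\xi_k\Big(\frac{gy_k}{p_kp_{k-1}}\Big)-\int g\Big(\log\frac{p_k}{p_{k-1}}-\frac{y_k}{p_k}\Big).$$

*On $E_n$ we have, for all $k\le n$,*

$$|y_k|_\varepsilon\le C\sqrt\varepsilon,\qquad\|y_k\|_\infty\le C\beta,\qquad|I_k(g)|\le C(\|g\|_\infty+\beta\|g\|). \tag{15}$$

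*Proof* A maximizer exists by compactness. The density $1$ satisfies both inequality constraints strictly, so the Lagrange multiplier rule applies. It gives $\lambda_k\ge0$ with $\lambda_k(D-\|p_k\|)=0$, a measure $\mu_k$ as stated, and a real number $b$, such that

$$\mathbb Q_k(g/p_k)+\mu_k(g)-b\int g=\lambda_k\langle p_k,g\rangle\qquad(g\in H).$$

Since $\mathbb Q_k$ has atoms, $\lambda_k=0$ is impossible. The maximizers therefore form a convex subset of a Hilbert sphere, which is a single point. (For $d=1$ these two facts are Theorem 5 in [6].)

Taking $g=p_k$ gives $b=1+\zeta\mu_k(1)-\lambda_kD^2$. Substituting $\mathbb Q_k=p_k-y_k+\xi_k$ gives (13), and (14) is a rearrangement of it.

Note that $\nu_k\ge0$ on $\mathcal K$, that $\nu_k(p_k)=0$, and that $\langle p_k,y_k\rangle\ge0$. So (13) with $g=y_k$ gives $\int y_k^2/p_k\le\xi_k(y_k/p_k)$. On $E_n$, (10) then yields

$$\|y_k\|_2^2\le C\sqrt\varepsilon\,(\|y_k\|_2+2D\sqrt\varepsilon).$$

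This proves the first bound in (15). The other two follow from (10) and from

$$\log(p_k/p_{k-1})-y_k/p_k=\tfrac12(y_k/p_k)^2(1+O(\beta)).\qquad□$$

Write $\lambda_k=\varepsilon\ell_k$ and $\mu_k(1)=\varepsilon m_k$. Let $M_k(g)=\sum_{j\le k}\xi_j(g/p_{j-1})$, a martingale with values in $H'$. For $g\in\mathcal P$, the second and third terms on the right of (14) are nonnegative. Summing with $g=p_i$, we obtain on $E_n$

$$c\|p_k-p_i\|_2^2\le{\rm KL}(p_i,p_k)\le-(M_k-M_i)(p_i)+C(k-i)\varepsilon\qquad(0\le i\le k\le n). \tag{16}$$

**Lemma 4** *There is an event $E_*$ of probability one on which $E_n$ occurs for all large $n$ and the following holds. Along any subsequence, let $b<i\le j\le n$ be indices with $i-b$ and $j-b$ fixed. Suppose that $w=p_b\to q$ uniformly, and define $B$ from $w$. Then, for all $\phi,\psi\in\mathcal C$ and $f\in H$,*

1. $\varepsilon^{-1}\xi_j\big(f\,\phi(B)\xi_i/w\big)\to\delta_{ij}\int fq^{-\theta}\int\phi\,dN$;
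2. $\varepsilon^{-1}\int f\,\phi(B)\xi_i\,\psi(B)\xi_j/w\to\delta_{ij}\int fq^{-\theta}\int\phi\psi\,dN$;
3. $\langle\phi(B)\xi_i,\psi(B)\xi_j\rangle\to\delta_{ij}J(q)\int a\phi\psi\,dN$;
4. $\langle\phi(B)w,\psi(B)\xi_j\rangle\to0$.

*Proof* Let $m_f$ denote multiplication by $f$, which is uniformly bounded by (10). The first three expressions equal $[Tz_i,z_j]$, where $T$ is, respectively,

$$m_f\tilde\phi(B),\qquad\psi(B)m_f\tilde\phi(B),\qquad B\psi(B)\tilde\phi(B).$$

The fourth equals $[x,z_j]$ with $x=\varepsilon^{-1/2}B\psi(B)\phi(B)w$. It satisfies $[x,x]\le C\|w\|^2$.

For a bounded $\mathcal F_{j-1}$-measurable vector $x$, apply Lemma 2 to $x\otimes x$. Since $[\Sigma x,x]\le C\varepsilon^\theta$, the quantity $[x,z_j]$ tends to zero, with the exceptional probabilities of that lemma. This covers the fourth expression. It also covers $i<j$, with $x=Tz_i$ restricted to the event $|\xi_i|_\varepsilon'\le C_0\sqrt\varepsilon$.

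Let $i=j$. We have $[Rg,g]=\int g^2/w$, and $\|p_{j-1}-w\|_\infty\le C\beta$ on $E_n$. Hence, apart from a rank-one term of norm $O(\varepsilon^\theta)$, the operator $\Sigma$ lies between $(1\pm C\beta)\varepsilon^\theta R$. By Lemma 1, $\operatorname{tr}(T\Sigma)=\varepsilon^\theta\operatorname{tr}(TR)+o(1)$, and the right side has the stated limit.

The exceptional probabilities remain summable in $n$ after a union bound over $b\le n$. The Borel–Cantelli lemma proves the result for countably many $(\phi,\psi,f)$. On $E_n$ all expressions are equicontinuous in $(\tilde\phi,\tilde\psi,f)\in C[0,\infty]^2\times H$, which is separable. This completes the proof. □

### 4.3 The local equilibrium

The next lemma is the core of the argument. Its first step replaces the estimator by a resolvent, as is customary for penalized likelihood [4, 18]. The main point is that the multipliers, which are random and not known in advance, cannot oscillate from one generation to the next.

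**Lemma 5** *Fix an outcome in $E_*$. Along a subsequence, let $k\to\infty$, $n-k\to\infty$ and $p_k\to q$ uniformly. Suppose that, for every $j\in\mathbb Z$, the sequence $m_{k+j}$ is bounded and $\ell_{k+j}\to l_j<\infty$. Then all $l_j$ equal one number $l\ge\ell(q)$, and*

$$I_k(g)\to c_*l^{-\theta}\int gq^{-1-\theta}\qquad(g\in H).$$

*Proof* Write $p_{[j]}=p_{k+j}$ and $\xi_{[j]}=\xi_{k+j}$. Fix a large integer $L$ and let $w=p_{[-L]}$. By (15), $w\to q$. Remainders $o(\sqrt\varepsilon)$ in $H$ refer to the norm $|\cdot|_\varepsilon$; they tend to zero in $\|\cdot\|$.

*Step 1.* Let $|j|<L$. By (10) and (15), replacing the denominators in (13) by $w$ costs $O(\beta\sqrt\varepsilon)|g|_\varepsilon$. The terms $\lambda_{k+j}D^2\int g$ and $\nu_{k+j}(g)$ are of at most the same order. Replacing $\lambda_{k+j}$ by $\varepsilon l_j$ costs $o(\sqrt\varepsilon)|g|_\varepsilon$. Hence, for every $l>0$,

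$$p_{[j]}=s_l(B)(p_{[j-1]}+\xi_{[j]})+(l-l_j)Bs_l(B)p_{[j]}+o(\sqrt\varepsilon). \tag{17}$$

The operators $s_l(B)$ and $lBs_l(B)$ are contractions for $\|\cdot\|$. So if $l\ge l_j$, then $\|s_l(B)\xi_{[j]}\|\le3D+o(1)$. By Lemma 4, the square of the left side tends to $J(q)l^{-1-\theta}\int a(1+a)^{-2}dN$. It follows that $l_j\ge c_0$ for a constant $c_0>0$ independent of $j$.

*Step 2.* Put $\Pi_{i,j}=\prod_{r=i}^js_{l_r}$ and $x_j=\Pi_{1-L,j}(B)w$. Iterating (17) with $l=l_j$ gives

$$p_{[j]}=x_j+\sum_{i=1-L}^j\Pi_{i,j}(B)\xi_{[i]}+o(\sqrt\varepsilon). \tag{18}$$

Since $\|p_{[j]}\|=D$, Lemma 4 yields

$$D^2=\|x_j\|^2+J(q)\int a\sum_{i=1-L}^j\Pi_{i,j}^2\,dN+o(1). \tag{19}$$

Define

$$v_j=\sum_{i\le j}\Pi_{i,j}^2,\qquad v^{(l)}=\sum_{i\ge1}s_l^{2i}=\frac1{la(2+la)}.$$

Then $v_j\le v^{(c_0)}$ and $\int av^{(l)}dN=c_*l^{-1-\theta}<\infty$. By the spectral representation,

$$0\le\|x_{j-1}\|^2-\|x_j\|^2\le D^2\sup_{a>0}\ 2l_ja(1+c_0a)^{-2(L+j-1)}.$$

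The right side tends to zero as $L\to\infty$. Letting $n\to\infty$ and then $L\to\infty$ in (19), we find that $\mathcal E=\int av_j\,dN$ does not depend on $j$.

For fixed $L$ we have $\|x_0-w\|_2=O(\sqrt\varepsilon)$, so $x_0\to q$ weakly in $H$. Therefore (19) also gives

$$J(q)\,\mathcal E\le\Delta(q). \tag{20}$$

*Step 3.* We have $v_j=s_{l_j}^2(1+v_{j-1})$. Since $\mathcal E$ does not depend on $j$, this implies

$$\int a(1-s_{l_j}^2)v_{j-1}\,dN=\int as_{l_j}^2\,dN.$$

Let $l=\inf_jl_j$, so that $v_j\le v^{(l)}$ for all $j$. Choose indices $j_r$ with $l_{j_r}\to l$. Using $(1-s_l^2)v^{(l)}=s_l^2$, we obtain

$$\int(1-s_l^2)\,a\,(v^{(l)}-v_{j_r-1})\,dN\to0.$$

The functions $a(v^{(l)}-v_{j_r-1})$ are nonnegative and dominated by the integrable function $av^{(l)}$. As $1-s_l^2>0$ on $(0,\infty)$, their integrals tend to zero. Thus $\mathcal E=\int av^{(l)}dN$.

This forces $v_j=v^{(l)}$, and hence $l_j=l$, for every $j$. Now (20) reads $c_*J(q)l^{-1-\theta}\le\Delta(q)$, that is, $l\ge\ell(q)$.

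*Step 4.* Put $s=s_l$ and $f=g/q$. By (10) and (15),

$$I_k(g)=\varepsilon^{-1}\Big[\xi_k(fy_k/w)-\tfrac12\int fy_k^2/w\Big]+o(1).$$

By (18),

$$y_k=s(B)\xi_{[0]}-\sum_{i=1}^{L-1}\big((1-s)s^i\big)(B)\xi_{[-i]}-\big((1-s)s^{L-1}\big)(B)w+o(\sqrt\varepsilon).$$

The term containing $w$ has squared norm $|\cdot|_\varepsilon^2$ at most

$$C\varepsilon\sup_{a>0}\frac{1+a}a(1-s)^2s^{2L-2}\le C\varepsilon/L.$$

It contributes $O(L^{-1/2})$ to $I_k(g)$. Apply Lemma 4 to the other terms and then let $L\to\infty$. We obtain

$$I_k(g)\to\int fq^{-\theta}\int\Big[s-\frac{s^2}2-\frac{(1-s)^2}2\cdot\frac{s^2}{1-s^2}\Big]dN.$$

The bracket equals $s/(1+s)=1/(2+la)$, whose integral is $c_*l^{-\theta}$. □

Put $\ell_{\min}=(c_*/D^2)^{1/(1+\theta)}$, a lower bound for $\ell$ on $\mathcal P$. Let $\gamma_k=c_*\max(\ell_k,\ell_{\min})^{-\theta}$.

**Proposition 2** *Fix an outcome in $E_*$. Along a subsequence, let $K\to\infty$ with $K\le n$, and suppose that*

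$$\sum_{k\le K}(\ell_k+m_k)=O(K),\qquad\max_{k\le K}\|p_k-q(k/K)\|_\infty\to0,$$

*where $q:[0,1]\to\mathcal P$ is continuous in the sup-norm. Then, for every continuous real function $\underline\ell\le\ell(q(\cdot))$ on $[0,1]$ and every $g\in H$,*

$$\frac1K\sum_{k\le K}\big(\underline\ell(k/K)-\ell_k\big)_+\to0,\qquad\frac1K\sum_{k\le K}\Big|I_k(g)-\gamma_k\int gp_k^{-1-\theta}\Big|\to0. \tag{21}$$

*Proof* The summands are bounded. If the claim fails, there is an $\eta>0$ such that, along a further subsequence, at least $\eta K$ summands of one of the sums exceed $\eta$.

Call $k$ bad if $\ell_{k+j}+m_{k+j}>C_1(1+j^2)$ for some $j$ with $1\le k+j\le K$. By Markov's inequality there are at most $CK/C_1$ bad indices, which is less than $\eta K/3$ for large $C_1$. We can therefore choose an index $k$ that is not bad, lies at distance at least $\eta K/6$ from both $0$ and $K$, and has summand greater than $\eta$.

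Pass to a subsequence along which $k/K$ and all $\ell_{k+j}$ converge. By Lemma 5 the chosen summand tends to zero, a contradiction. □

### 4.4 Proofs for Sect. 2

*Proof of Theorem 1* Put $r=K\varepsilon$ and $W_k=\sum_{j\le k}\xi_j$.

*Step 1.* Take expectations in (16) with $i=0$. Off $E_n$ all its terms are $O(n)$, so $E\|p_k-p_0\|_2^2\le Ck\varepsilon$.

Point masses are bounded in $H'$. Hence the martingale $M_k-W_k(\cdot/p_0)$ has second moment in $H'$ at time $K$ at most

$$Cn^{-1}\sum_{k\le K}E\|p_{k-1}-p_0\|_2^2\le Cr^2\varepsilon^\theta.$$

Since $W_k(1)=0$, Doob's inequality and (16) give $\max_{k\le K}\|p_k-p_0\|_2^2=O_{\mathbb P}(r)$. In particular $\max_{k\le K}\|p_k-p_0\|_\infty\to0$ in probability. By Condition 1.2, all $\mu_k$ with $k\le K$ vanish with probability tending to one.

Let $\Lambda=\sum_{k\le K}\lambda_k$ and $\bar p=\Lambda^{-1}\sum_{k\le K}\lambda_kp_k$. Summing (14) gives, uniformly over bounded sets of $g\in H$,

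$$\int g\log\frac{p_K}{p_0}=W_K(g/p_0)+\Lambda\Big(D^2\int g-\langle\bar p,g\rangle\Big)-\varepsilon\sum_{k\le K}I_k(g)+o_{\mathbb P}(r). \tag{22}$$

For $g=p_0$ this becomes

$${\rm KL}(p_0,p_K)+\Lambda\big(D^2-\langle\bar p,p_0\rangle\big)=\varepsilon\sum_{k\le K}I_k(p_0)+o_{\mathbb P}(r). \tag{23}$$

We have $D^2-\langle\bar p,p_0\rangle\ge D(D-\|p_0\|)>0$. Thus $\Lambda\le Cr$ with probability tending to one.

For $g=fp_0$ with $f\in\mathcal U$, the left side of (22) is

$$(\hat{\mathbb P}_K-\mathbb P)f+O(\|p_K-p_0\|_2^2). \tag{24}$$

This proves the first assertion.

*Step 2.* Let $K\to\infty$, and write $l,\Delta,J$ for the values of (4) at $p_0$. By passing to almost surely convergent subsequences, we may apply Proposition 2 with $q\equiv p_0$. It gives

$$\Lambda/r\ge l-o_{\mathbb P}(1),\qquad K^{-1}\sum_{k\le K}I_k(p_0)\le c_*l^{-\theta}J+o_{\mathbb P}(1)=l\Delta+o_{\mathbb P}(1).$$

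Also $\bar p\to p_0$ weakly, so $D^2-\langle\bar p,p_0\rangle\to\Delta$. Comparison with (23) shows that ${\rm KL}(p_0,p_K)=o_{\mathbb P}(r)$ and $\Lambda/r\to l$.

Together with (21), this gives $K^{-1}\sum|\ell_k-l|\to0$, and then

$$K^{-1}\sum_{k\le K}I_k(g)\to\frac{l\Delta}J\int gp_0^{-1-\theta}$$

in probability. By (15) and the precompactness of $\mathcal U$ in the sup-norm, the convergence is uniform over bounded sets of $g$.

*Step 3.* We show that $\bar p\to p_0$ strongly in $H$. Use (22) with $g=\bar p-p_0$, for which $\int g=0$, $\|g\|_2=O_{\mathbb P}(\sqrt r)$ and $\|g\|_\infty\to0$.

The left side is $o_{\mathbb P}(r)$ by the Cauchy–Schwarz inequality and Step 2. The sum $\varepsilon\sum I_k(g)$ is $o_{\mathbb P}(r)$ by (15). Moreover $|g/p_0|_r=O_{\mathbb P}(\sqrt r)$, while (10) gives

$$E(|W_K|'_r)^2\le CK/(nr^\theta)=CrK^{-\theta}.$$

So $W_K(g/p_0)=o_{\mathbb P}(r)$ as well. Hence $\langle\bar p,\bar p-p_0\rangle\to0$ in probability, and weak convergence gives $\|\bar p-p_0\|\to0$. Inserting $g=fp_0$ in (22) and using (24) proves (6).

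*Step 4.* Couple each observation of generation $k$ maximally, given the past, with a fresh observation from $\mathbb P$. The $nK$ new observations are i.i.d.; let $\mathbb P_{nK}$ be their empirical measure. Then

$$E\big(\|W_K-K(\mathbb P_{nK}-\mathbb P)\|'\big)^2\le Cn^{-1}\sum_{k\le K}E\|p_{k-1}-p_0\|_1=o(K/n).$$

The central limit theorem in the Hilbert space $H'$ gives $\sqrt{n/K}\,W_K\rightsquigarrow\mathbb G$. Since $r\sqrt{n/K}=(K/n^{(2t-d)/(2t+d)})^{1/2}$, the remaining assertions follow. □

*Proof of Theorem 2* Fix $T$ and put $K=\lfloor T/\varepsilon\rfloor$. By Doob's inequality,

$$E\max_{k\le K}(\|M_k\|')^2\le CK/n\to0.$$

Every subsequence therefore has a further one along which this maximum tends to zero almost surely. Fix an outcome in $E_*$ for which it does. We show that the paths are precompact, that every limit solves the flow on $[0,T]$, and that the solution is unique. This proves existence and convergence together.

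*Step 1: compactness.* By (16), $\|p_k-p_i\|_2^2\le C(k-i)\varepsilon+o(1)$, uniformly in $i\le k\le K$. Summing (14) with $g=1$ gives

$$\varepsilon\sum_{i<j\le k}\big[(D^2-1)\ell_j+(1-\zeta)m_j\big]\le\int\log\frac{p_k}{p_i}+C(k-i)\varepsilon+o(1).$$

By the Arzelà–Ascoli theorem we may pass to a subsequence along which, uniformly in $\tau\le T$,

$$p_{\lfloor\tau/\varepsilon\rfloor}\to q(\tau)\ \text{ in the sup-norm},\qquad\sum_{k\le\tau/\varepsilon}\lambda_k\to s(\tau).$$

Here $q$ is sup-norm continuous with values in $\mathcal P$, and $s$ is continuous. We may also assume that $\gamma_{\lceil\tau/\varepsilon\rceil}$ converges weak-star in $L^\infty(0,T)$ to some $\gamma\ge0$. The hypotheses of Proposition 2 hold.

The function $\ell(q(\cdot))$ is lower semicontinuous. It is thus an increasing limit of continuous functions bounded below by $\ell_{\min}$, and (21) gives

$$ds\ge\ell(q)\,d\tau,\qquad\gamma\le c_*\ell(q)^{-\theta}.$$

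We choose a version of $\gamma$ that satisfies this bound everywhere.

In particular $s$ has a Lipschitz inverse $\tau(s)$ on an interval $[0,S]$, and $\tau'\le1/\ell(q)$ almost everywhere. From now on regard $q$ as a function of $s$, and let a dot denote $\partial_s$. The function $\tilde\gamma=\gamma(\tau(s))\tau'(s)$ satisfies

$$0\le\tilde\gamma\le c_*\ell(q)^{-1-\theta}=\Delta(q)/J(q). \tag{25}$$

*Step 2: the limiting inequality.* Let $g\in\mathcal K$, so that $\nu_k(g)\ge0$. Sum (14) and pass to the limit, using (21). For $s_1<s_2$ we obtain

$$\int g\log\frac{q(s_2)}{q(s_1)}\ge\int_{s_1}^{s_2}\Big[\big(\Delta(q)-\tilde\gamma J(q)\big)+\langle q,q-g\rangle+\tilde\gamma\int q^{-1-\theta}(q-g)\Big]ds. \tag{26}$$

Take $s_1=s$, $s_2=s+\delta$ and $g=q(s)$. The first term in the bracket is nonnegative by (25), so

$$c\|q(s+\delta)-q(s)\|_2^2\le\int_0^\delta\Big[\tfrac12\|q(s)\|^2-\tfrac12\|q(s+r)\|^2+C\|q(s+r)-q(s)\|_2\Big]dr.$$

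Integrate over $s\in[0,S-\delta]$. The first two terms cancel except near the endpoints, and contribute at most $C\delta^2$. Hence

$$\omega(\delta)^2:=\sup_{r\le\delta}\int_0^{S-r}\|q(s+r)-q(s)\|_2^2\,ds\quad\text{satisfies}\quad\omega(\delta)^2\le C\delta^2+C\delta\,\omega(\delta).$$

Thus $\omega(\delta)\le C\delta$, and $\dot q\in L^2(0,S;L^2(\Omega))$.

Differentiate (26) for a countable dense set of $g\in\mathcal K$. For almost every $s$, the resulting inequality extends to all $g\in\mathcal K$. For $g=q(s)$ its left side is $\int\dot q=0$, so $\Delta(q)\le\tilde\gamma J(q)$. There is therefore equality on the right of (25). With $\Gamma(q)=\Delta(q)q^{-1-\theta}/J(q)$ we obtain

$$\int\Big(\frac{\dot q}q+\Gamma(q)\Big)(g-q)+\langle q,g-q\rangle\ge0\qquad(g\in\mathcal K). \tag{27}$$

*Step 3: the Lyapunov functional and the clock.* We use the following chain rule ([3], Lemme 3.3). Let $\varphi$ be a proper, convex, lower semicontinuous function on a Hilbert space. If $\dot q$ and a selection $h(s)\in\partial\varphi(q(s))$ are square integrable on $[0,S]$, then $\varphi(q(s))$ is absolutely continuous, with derivative $(h,\dot q)$.

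Apply it in $L^2(\Omega)$, with $\varphi=\|\cdot\|^2/2$ on $\mathcal K$ and $\varphi=\infty$ elsewhere. By (27) we may take $h=-\dot q/q-\Gamma(q)$. Hence

$$\frac12\frac d{ds}\|q\|^2=-\int\Big(\frac{\dot q}q+\Gamma(q)\Big)\dot q. \tag{28}$$

So $\|q\|$ is continuous. As $q$ is weakly continuous, it is continuous in $H$.

Since $\frac d{ds}J(q)=-\theta\int q^{-1-\theta}\dot q$, (28) gives

$$\frac d{ds}\Phi(q)=2J(q)^{2/\theta}\int\dot q^2/q. \tag{29}$$

It follows that $\Delta(q)\ge\zeta^2\Phi(p_0)>0$. Thus $\ell(q)$ is continuous and lies between two positive constants that do not depend on $T$. Equality in (25) now forces $\tau'=1/\ell(q)$ almost everywhere. Returning to the variable $\tau$ turns (27) and (29) into (7) and (9).

*Step 4: uniqueness.* The time change $ds=\ell(q)\,d\tau$ turns any solution of the flow into a solution of (27), from which it can be recovered. Let $q_1,q_2$ solve (27) with the same initial value, and put $u=q_1-q_2$.

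Test each inequality with the other solution and add. Use $\|\Gamma(q_1)-\Gamma(q_2)\|_2\le C\|u\|$ and $\|u\|_\infty\le C\|u\|$. This gives

$$\frac12\frac d{ds}\int\frac{u^2}{q_1}+\|u\|^2\le C\big(1+\|\dot q_1\|_2+\|\dot q_2\|_2\big)\|u\|\,\|u\|_2.$$

By Young's inequality,

$$\frac d{ds}\int\frac{u^2}{q_1}\le C\big(1+\|\dot q_1\|_2^2+\|\dot q_2\|_2^2\big)\int\frac{u^2}{q_1}.$$

Gronwall's lemma gives $u=0$. □

### 4.5 Proofs for Sect. 3

*Proof of Theorem 3* We work in the time $s$, which is comparable to $\tau$ along each solution. While $\min q>\zeta$, (27) is the equation

$$\dot q/q=D^2-Aq-\Delta q^{-1-\theta}/J\quad\text{in }L^2(\Omega). \tag{30}$$

Put $u=q-1$, $\delta=\|u\|_\infty$, $\mathcal L=-\int\log q$ and $\Psi=\Phi(q)-\Phi(1)$. On $\mathcal P$ we have

$$\mathcal L\asymp\|u\|_2^2,\qquad\delta\le C\mathcal L^{(1-\theta)/2},\qquad\Psi\le C\mathcal L,\qquad\Delta=D^2-1-\|u\|^2.$$

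Let $\mathcal L$ be small, so that (30) holds. Since $\int Aq=1$,

$$\dot{\mathcal L}=-\|u\|^2+\Delta\Big(J^{-1}\int q^{-1-\theta}-1\Big),\qquad\Psi=-\|u\|^2+\Delta\big(J^{2/\theta}-1\big).$$

By Taylor's formula, both expressions in parentheses equal $(1+\theta)\|u\|_2^2+O(\delta\mathcal L)$. Thus

$$\dot{\mathcal L}=\Psi+O(\delta\mathcal L),\qquad\Psi=-\|u\|^2+(1+\theta)\Delta\|u\|_2^2+O(\delta\mathcal L). \tag{31}$$

*Part 1.* If $D<D_*$, then $(1+\theta)(D^2-1)<a_*$. By (31), $\dot{\mathcal L}\le-c\mathcal L$ whenever $\mathcal L$ is small enough. So $\mathcal L$, and with it $\delta$, decays exponentially.

*Part 2.* Let $u_*$ attain the minimum defining $a_*$, and put $\varrho=\Psi/\mathcal L$. At the density $1+\eta u_*$, (31) gives, as $\eta\to0$,

$$\varrho\to2\big[(1+\theta)(D^2-1)-a_*\big]=:3\varrho_0>0.$$

We have $\dot{\mathcal L}=\int u\dot q/q$, and $\int u^2/q=2\mathcal L(1+O(\delta))$. The Cauchy–Schwarz inequality and (29) give $\dot\Psi\ge(1-C\delta)\dot{\mathcal L}^2/\mathcal L$.

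Fix a small $\mathcal L_0>0$. As long as $\varrho\ge\varrho_0$ and $\mathcal L\le\mathcal L_0$, (31) gives $\dot{\mathcal L}/\mathcal L=\varrho+O(\delta)\ge\varrho_0/2$. Since $\varrho\le C$, we then also have

$$\dot\varrho\ge\frac{\dot{\mathcal L}}{\mathcal L}\Big((1-C\delta)\frac{\dot{\mathcal L}}{\mathcal L}-\varrho\Big)\ge-C\mathcal L^{(1-\theta)/2-1}\dot{\mathcal L}.$$

During this period $\varrho$ decreases by at most $C\mathcal L_0^{(1-\theta)/2}$. This is less than $\varrho_0$ if $\mathcal L_0$ is small enough.

Start in the open set where $\varrho>2\varrho_0$, $0<\mathcal L<\mathcal L_0$ and $\Delta>0$. It meets every neighbourhood of $1$. Then $\mathcal L$ grows exponentially until it reaches $\mathcal L_0$, and at that time $\Psi\ge\varrho_0\mathcal L_0$. Since $\Psi$ is nondecreasing and $\Psi\le C\mathcal L$, we have $\mathcal L\ge c\varrho_0\mathcal L_0$ at all later times.

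*Part 3.* Here constants do not depend on $D$. Since $p_0$ is nonconstant, $J(p_0)>1$. Use the time $\sigma=D^2s$, and fix

$$\sigma_0>\frac{\log(1/\zeta)}{J(p_0)^{1/\theta}-1},\qquad M=2e^{\sigma_0}\max p_0.$$

Suppose that $\min q>\zeta$ on $[0,\sigma_0]$ for a sequence $D\to\infty$. Let $\sigma_1$ be the smaller of $\sigma_0$ and the first time at which $\max q=M$. On $[0,\sigma_1]$, (28), (30) and Part 3 of Proposition 1 give

$$\frac12\frac d{d\sigma}\|q\|^2+D^{-2}\int q(Aq)^2\le\|q\|^2+|\langle q,q^{-\theta}\rangle|\le C\|q\|^2.$$

Thus $\|q\|\le C$ and $\|D^{-2}\int_0^\sigma Aq\,d\sigma'\|_2\le C/D$ on this interval.

By (30), the functions $(\log q(\sigma)-\log p_0-\sigma)_+$ are then $O(1/D)$ in $L^2$. They are equicontinuous on $\bar\Omega$, so they tend to zero uniformly. Hence $\sigma_1=\sigma_0$ for large $D$, and $\Delta/D^2\to1$ uniformly on $[0,\sigma_0]$.

Monotonicity of $\Phi$ now gives $J(q)\ge J(p_0)-o(1)$. By (30) and Jensen's inequality $\int q^{-1-\theta}\ge J^{1+1/\theta}$,

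$$\frac d{d\sigma}\int\log q\le1-\frac\Delta{D^2}J(q)^{1/\theta}\le1-J(p_0)^{1/\theta}+o(1).$$

Since $\int\log p_0\le0$, we obtain $\int\log q(\sigma_0)<\log\zeta$ for large $D$. This contradicts $q\ge\zeta$. □
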